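# From Concentration to Large Deviations in Zero-Gap Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two arms have the same mean, UCB1 divides its plays almost evenly. Kalvit and Zeevi bounded the probability of an $\epsilon$-imbalance after $n$ plays by $8n^{-(3-4\sqrt{1-4\epsilon^2})}$, and based their analysis of countable-armed bandits on this bound. We determine how far it can be improved. The correct worst-case exponent is $4-4\sqrt{1-4\epsilon^2}$, and no policy whose regret is uniformly as small as that of UCB1 does better. More generally, we find the best exponent compatible with a prescribed regret curve, instance by instance, and give a rule that attains it. We then prove a full large deviation principle, at speed $\log n$, for the sampling proportions of UCB with any number of arms and any pattern of ties. Its rate function is explicit and in general not convex.

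## 1 Introduction

**Background and motivation.** In the countable-armed bandit (CAB) problem of Kalvit and Zeevi [10], arms are drawn from a population with two types. The decision maker therefore often holds two arms of equal mean, and can detect this only if her playing rule keeps sampling both. Let $N_i(n)$ be the number of plays of arm $i$ by time $n$, and let $\rho$ be the exploration coefficient of UCB; UCB1 [2] has $\rho=2$. For two arms with equal means and rewards in $[0,1]$, the bound of [10] is

$$
\mathbb P\left(\left|\frac{N_i(n)}n-\frac12\right|>\epsilon\right)<2^{2\rho-1}\,n^{-\left(2\rho-1-2\rho\sqrt{1-4\epsilon^2}\right)}. \tag{1}
$$

For UCB1 this is vacuous when $\epsilon\le\sqrt7/8$. We ask what the true exponent is, whether another policy can improve on it without incurring more regret, and how large imbalances arise.

**Main contributions.** We prove a lower bound on the imbalance probability of any policy in terms of its regret curve (Theorem 1), and give a rule that attains it (Theorem 2). For $\rho=2$, the worst-case exponents are as follows.

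| | Exponent |
|---|---|
| Bound (1) for UCB1 | $3-4\sqrt{1-4\epsilon^2}$ |
| Exact value for UCB1 | $4-4\sqrt{1-4\epsilon^2}$ |
| Best possible with regret at most $(1+o(1))$ times that of UCB1 | $4-4\sqrt{1-4\epsilon^2}$ |
| Best possible with regret at most $(1+o(1))\min(\Delta n/2,\,2\Delta^{-1}\log n)$ at gap $\Delta$ | $2+4\epsilon$ |

It follows that the CAB algorithm of [10] has logarithmic regret for every $\rho>1/2$. We also show that it can have polynomial regret for every $\rho<1/2$ (Proposition 1).

Our most general result is a large deviation principle for the whole allocation vector of UCB (Theorem 3). It shows that two mechanisms compete. An arm can be slightly misestimated over linearly many plays, or badly underestimated over logarithmically many. Their competition produces flat regions in the rate function and a cascade of phase transitions.

**Relation to the stability of UCB.** The typical allocation of UCB is well understood. Its first-order behavior is given in [11, 12, 8], and a central limit theorem in [3]. Chen and Lu [4] prove a trade-off between worst-case regret and the worst-case standard deviation of the counts. These results do not determine the probability of a macroscopic imbalance. To our knowledge, its exact exponent in zero gap was not known.

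**Relation to regret tails.** Polynomial tails for the plays of an *inferior* arm are studied in [1, 15, 6, 14]. The closest work is that of Fan and Glynn [6]. They compute such tail exponents for UCB-type policies and relate them to expected regret. The constants $\kappa_i$ in §4 are of the form they found, and the fixed-gap half of Theorem 1 follows their use of the Lai–Robbins change of measure [13]. The new elements here are the treatment of ties, the joint law of all proportions, and optimality for an entire regret curve.

**Organization of the paper.** §2 fixes the model. §3 treats two arms under arbitrary policies, and §4 treats UCB with any number of arms. The main text contains proof sketches; complete proofs and ancillary lemmas are in the appendices.

## 2 Problem formulation

There are $K\ge2$ arms with independent reward sequences. The rewards $X_{i,1},X_{i,2},\dots$ of arm $i$ are i.i.d. in $[0,1]$, with mean $\mu_i$ and variance $\sigma_i^2$. Let $\overline X_i(s)$ be the average of the first $s$ of them, and define the index

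$$
B_i(s,t)=\overline X_i(s)+\sqrt{\rho\log t/s}.
$$

The policy UCB$(\rho)$, where $\rho>0$, first plays each arm once. At each later time $t+1$ it plays an arm maximizing $B_i(N_i(t),t)$, with ties broken arbitrarily. A general policy may randomize and may know the horizon $n$.

**Assumption 1 (Non-degenerate rewards).** $\sigma_i^2>0$ for every $i$.

For two arms with gap $\Delta>0$, the expected regret $\mathbb ER_n$ is $\Delta$ times the expected number of plays of the inferior arm.

**Definition 1 (Regret profile).** A *profile* is a continuous non-increasing function $w:[0,1/2]\to[0,\infty)$ that is positive on $[0,1/2)$. Set

$$
m_w(n,\Delta)=\max\left\{m\in[0,n/2]:\ \Delta\sqrt m\le w(m/n)\sqrt{\log n}\right\}.
$$

A two-armed policy is *$w$-efficient* if $\mathbb ER_n\le(1+o(1))\,\Delta\, m_w(n,\Delta)$, uniformly over all instances with rewards in $[0,1]$ and $\Delta>0$.

The constant profile $w\equiv\sqrt\rho$ gives the regret bound $\min(\Delta n/2,\,\rho\Delta^{-1}\log n)$. The profile

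$$
w_\rho(x)=\sqrt\rho\left(1-\sqrt{x/(1-x)}\right)
$$

gives the allocation at which the two noiseless UCB indices are equal, as in [11].

**Other notation.** Let $J_i(z)=\sup_\theta\{\theta z-\log\mathbb Ee^{\theta X_{i,1}}\}$ be the Cramér function of arm $i$. Its lower-tail variance proxy is

$$
v_i=\sup_{\theta>0}\ 2\theta^{-2}\log\mathbb Ee^{-\theta(X_{i,1}-\mu_i)}\in[\sigma_i^2,\,1/4].
$$

Legendre duality gives

$$
\inf_{d>0}\frac{J_i(\mu_i-d)}{d^2}=\frac1{2v_i}. \tag{2}
$$

For Bernoulli$(p)$ rewards, $v=p(1-p)$ if $p\le1/2$, and $v=(2p-1)/(2\log\frac p{1-p})$ if $p>1/2$ [9]. We write $b_n=\sqrt{\rho\log n/n}$. An infinite exponent denotes decay faster than every power of $n$.

## 3 Main results: The best achievable concentration in zero gap

In this section $K=2$. For $x\in(0,1/2)$, define

$$
E_w(x)=\min\left\{\frac{w(x)^2}{2\left(\sigma_2^2+\sigma_1^2\,x/(1-x)\right)},\ \frac{w(0)^2}{2v_2}\right\}. \tag{3}
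$$

This function is continuous and non-increasing.

**Theorem 1 (Lower bound on the probability of imbalance).** *Suppose that $\mu_1=\mu_2$ and Assumption 1 holds. Every $w$-efficient policy satisfies, for each $x\in(0,1/2)$,*

$$
\mathbb P\left(N_2(n)\le xn\right)\ge n^{-E_w(x)-o(1)}.
$$

**Proof sketch of Theorem 1.** We tilt the rewards until the regret guarantee forces an imbalance. A gap of order $\sqrt{\log n/n}$ gives the first term of (3), and a constant gap gives the second. See Appendix A. $\square$

### 3.1 A rule that attains the lower bound

The following rule compares a lagging arm with a leader, a device that goes back to [13].

**Algorithm 1: BAL$(w)$.**

1. Play each arm once.
2. At time $t+1$, call an arm with the fewest plays the *laggard* and the other the *leader*. Let $s$ be the laggard's count, and let $\widehat\Delta$ be the leader's empirical mean minus the laggard's.
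3. Play the leader if $\sqrt s\,\widehat\Delta>w(s/t)\sqrt{\log t}$, and the laggard if the reverse strict inequality holds. At equality, play either.

Rearranging the comparison of indices shows that BAL$(w_\rho)$ is exactly UCB$(\rho)$.

**Theorem 2 (Upper bounds for BAL$(w)$).** *Let $w$ be a profile.*

*(i) **Finite-time bound.** Suppose that $\mu_1\le\mu_2$. Let $n\ge3$, $x\in(0,1/2]$ and $\chi=2(1-x)w(x)^2$. Then*

$$
\mathbb P\left(N_2(n)\le xn-1\right)\le e\,(1+\chi\log^2n)\,(n/2)^{-\chi}.
$$

*(ii) **Exponent.** If $\mu_1=\mu_2$ and Assumption 1 holds, then $\mathbb P(N_2(n)\le xn)\le n^{-E_w(x)+o(1)}$ for each $x\in(0,1/2)$.*

*(iii) **Regret.** If $w(0)^2>1/2$, then BAL$(w)$ is $w$-efficient.*

**Proof sketch of Theorem 2.** An imbalance requires arm 1 to win a comparison at one deterministic count of its own. A maximal inequality handles the unknown count of arm 2. It costs a polylogarithmic factor, whereas the union bound behind (1) costs a factor $n$. See Appendix B. $\square$

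**Remark.** Take $w\equiv\sqrt\rho$ with $\rho>1/2$. The regret of BAL$(w)$ is at most $(\rho+o(1))\Delta^{-1}\log n$. In zero gap, part (i) with $x=1/2$ gives

$$
\mathbb P\left(|N_1(n)-N_2(n)|\ge2\right)\le n^{-\rho+o(1)}.
$$

Logarithmic regret is thus compatible with balance to within a single play. The exponent $\rho$ is best possible for this profile, by Theorem 1 with Bernoulli$(1/2)$ rewards and $x\uparrow1/2$.

### 3.2 Consequences for UCB and the CAB problem

**Corollary 1 (Exact concentration of UCB in zero gap).** *Run UCB$(\rho)$ on two arms with equal means. Let $\epsilon\in(0,1/2)$ and $\chi=2\rho(1-\sqrt{1-4\epsilon^2})$.*

*(i) For all $n\ge3$,*

$$
\mathbb P\left(\left|\frac{N_i(n)}n-\frac12\right|\ge\epsilon+\frac1n\right)\le2e\,(1+\chi\log^2n)\,(n/2)^{-\chi}.
$$

*(ii) If the arms have a common law with $\sigma^2>0$, then*

$$
\mathbb P\left(\left|\frac{N_i(n)}n-\frac12\right|>\epsilon\right)=n^{-E+o(1)},\qquad E=\frac\rho2\min\left\{\frac{1-\sqrt{1-4\epsilon^2}}{\sigma^2},\ \frac1v\right\}.
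$$

*For Bernoulli$(1/2)$ rewards, $E=\chi$.*

*(iii) Let $\rho>1/2$. No policy whose expected regret is uniformly at most $(1+o(1))$ times that of UCB$(\rho)$ has a larger exponent in (ii).*

**Proof of Corollary 1.** Apply Theorems 1 and 2 with $w=w_\rho$ and $x=1/2-\epsilon$, for both labelings of the arms, and use the continuity of (3). For $\rho\le1/2$, the lower bound in (ii) comes from Theorem 3 and equation (5) below. $\square$

The exponent in (1) can therefore be raised by exactly one.

**Almost sure convergence.** The bound in (i) is summable along $n_k=\lceil(1+\epsilon)^k\rceil$. Since the counts are monotone, $N_i(n)/n\to1/2$ almost surely, contrary to a conjecture in [10]. We regard this as a by-product, since it also follows from the law of the iterated logarithm.

**The CAB algorithm.** In [10], each new arm is of the superior type with probability $\alpha\in(0,1)$, and the two type means differ by $\Delta>0$. Each type has finitely many reward laws, all with $0$ and $1$ in their support.

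The algorithm works in epochs. Each epoch draws two new arms and runs UCB on them with a fresh clock. It ends when

$$
\Big|\sum_{j\le m}(X_{1,j}-X_{2,j})\Big|<\theta_m,
$$

where $m$ is the smaller count and $\theta_m\sim2\sqrt{m\log m}$ are the thresholds of [10, Theorem 3]. By [10, Proposition 1], for any two laws with distinct means and with $0$ and $1$ in their support, this inequality fails for all $m$ with positive probability. Let $\beta>0$ be the least such probability over pairs of laws of different types.

**Proposition 1 (The critical exploration coefficient).** *Run this algorithm with UCB$(\rho)$.*

*(i) If $\rho>1/2$, its expected regret is at most $(\rho+o(1))(\beta\Delta)^{-1}\log n$ on every instance.*

*(ii) If $\rho<1/2$ and the inferior type is Bernoulli$(1/2)$, its expected regret is at least $n^{1-2\rho-o(1)}$, whatever the superior type and $\alpha$.*

The proof is in Appendix C. In comparison, (1) can be made summable only when $\rho>1$.

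## 4 UCB and the large deviations of its allocation

We now allow any $K$ and any means. For $y\le\mu_i$, define

$$
\kappa_i(y)=\rho\inf_{z<y}\frac{J_i(z)}{(y-z)^2}\in(0,\infty].
$$

This will be the cost of keeping the index of arm $i$ below $y$ by means of a short unlucky start. By (2), $\kappa_i(\mu_i)=\rho/(2v_i)$. Define also the truncated quadratic

$$
\psi_i(u)=\begin{cases}\dfrac\rho2\min\left\{\dfrac{(1-u)^2}{\sigma_i^2},\ \dfrac1{v_i}\right\},&0\le u\le1,\\[3mm]\dfrac{\rho\,(u-1)^2}{2\sigma_i^2},&u\ge1.\end{cases}
$$

For a probability vector $x=(x_1,\dots,x_K)$, let

$$
y=\min\{\mu_i:x_i>0\},\qquad \mathcal E=\{i:\mu_i=y\},\qquad \mathcal B=\{i:\mu_i>y\}.
$$

If two or more arms in $\mathcal B$ have $x_i>0$, set $I(x)=\infty$. Otherwise set

$$
I(x)=\min_{\lambda\ge0}\sum_{i\in\mathcal E}\psi_i\left(\lambda\sqrt{x_i}\right)+\sum_{i\in\mathcal B}\kappa_i(y). \tag{4}
$$

**Theorem 3 (Large deviation principle for UCB).** *Suppose that Assumption 1 holds, and let $\rho>0$. Under UCB$(\rho)$, the vector $N(n)/n$ satisfies a large deviation principle with speed $\log n$ and rate function $I$. That is, for every subset $A$ of the simplex,*

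$$
-\inf_{A^\circ}I\le\liminf_{n\to\infty}\frac{\log\mathbb P(N(n)/n\in A)}{\log n}\le\limsup_{n\to\infty}\frac{\log\mathbb P(N(n)/n\in A)}{\log n}\le-\inf_{\overline A}I,
$$

*where the interior and closure are relative to the simplex.*

**Two tied arms.** For $x<1/2$, the minimum in (4) at $(1-x,x)$ is attained between $(1-x)^{-1/2}$ and $x^{-1/2}$. Minimizing separately for the two expressions in $\psi_2$ gives

$$
I(1-x,x)=E_{w_\rho}(x). \tag{5}
$$

If $v_2>\sigma_2^2$, this is constant on an interval of small $x$. For example, under UCB1 with Bernoulli$(0.99)$ rewards, the exponent rises until $\epsilon\approx0.21$ and then stays at about $9.38$. A $72{:}28$ split has the same rate as a $99{:}1$ split.

**Many tied arms.** Let all $K$ arms have the same law. If $v=\sigma^2$, then

$$
I(x)=\frac\rho{2\sigma^2}\Big(K-\big(\textstyle\sum_i\sqrt{x_i}\big)^2\Big).
$$

For general $v$ and $q\in(1/K,1)$, the exponent of $\mathbb P(N_1(n)\ge qn)$ is

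$$
\frac\rho2\min_{0\le j\le K-1}\left\{\frac jv+\frac1{\sigma^2}\left(\sqrt{(K-1-j)q}-\sqrt{1-q}\right)_+^2\right\}. \tag{6}
$$

To see this, put $u_i=\lambda\sqrt{x_i}$. The event becomes the cone $\sqrt{1-q}\,u_1\ge\sqrt q\,\|(u_2,\dots,u_K)\|_2$. Set the $j$ truncated coordinates to zero, and project the all-ones vector onto the cone in the remaining coordinates.

When $v>\sigma^2$, the minimizer in (6) is $j=0$ for $q$ near $1/K$ and $j=K-1$ for $q$ near $1$. The squared term is convex in $j$, and strictly so where positive. The minimizer therefore visits every intermediate value, so competitors are starved one at a time as $q$ grows.

**Proof sketch of Theorem 3.** For the upper bound, the last plays of the arms define a level $y+\lambda b_n$. Each arm must satisfy a constraint relative to this level, and these constraints involve independent reward sequences. For the lower bound, we bias some arms slightly and *trap* the others after $O(\log n)$ plays. The growth of $\log t$ releases a trapped arm, which then takes over the play. Scheduling the releases produces the required proportions. This needs the depth of each trap to be tuned to within a small constant, which an irrational rotation achieves even for lattice rewards. See Appendix D. $\square$

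**Limitations.** We determine exponents, not prefactors. The lower bound over all policies is proved for two arms only, and Proposition 1 does not cover $\rho=1/2$.

## A Proof of Theorem 1

Lemmas 1–4 are stated and proved in Appendix E.

For an integer $0\le k<n$, the event $\{N_2(n)\le k\}$ says that arm 1 receives its $(n-k)$th play before arm 2 receives its $(k+1)$th. It is therefore determined by the first $n-k$ rewards of arm 1, the first $k$ rewards of arm 2, and the policy's randomization. Its probability is the same whether we tilt only these rewards or the entire sequences.

**A vanishing gap.** Fix $x'\in(0,x)$ and put

$$
\Delta_n=w(x')\sqrt{\frac{\log n}{x'n}},\qquad W=\frac{\sigma_1^2}{1-x}+\frac{\sigma_2^2}x.
$$

Exponentially tilt arm 1 to raise its mean by $\Delta_n\sigma_1^2/((1-x)W)$. Tilt arm 2 to lower its mean by $\Delta_n\sigma_2^2/(xW)$. The new gap is $\Delta_n$, and $m_w(n,\Delta_n)=x'n$.

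By efficiency and Markov's inequality, $\{N_2(n)\le xn\}$ has probability at least $1-x'/x-o(1)$ in the new instance. With $k=\lfloor xn\rfloor$, the total tilting cost in Lemma 2 is $(1+o(1))\,n\Delta_n^2/(2W)$. Hence

$$
\mathbb P(N_2(n)\le xn)\ge n^{-w(x')^2/(2x'W)-o(1)}.
$$

Letting $x'\uparrow x$ gives the first term of (3).

**A fixed gap.** Choose $d>0$ such that $\mu_2-d$ is interior to the convex hull of the support of arm 2. Tilt arm 2 to this mean and leave arm 1 unchanged. We have $m_w(n,d)\le w(0)^2d^{-2}\log n$.

Fix $\eta>0$ and let $k=\lceil(1+\eta)w(0)^2d^{-2}\log n\rceil$. In the new instance, $\{N_2(n)\le k\}$ has probability at least $\eta/(1+\eta)-o(1)$. Since $k\le xn$ for large $n$, Lemma 2 gives

$$
\mathbb P(N_2(n)\le xn)\ge n^{-(1+\eta)w(0)^2J_2(\mu_2-d)/d^2-o(1)}.
$$

As $J_2$ is convex and lower semicontinuous, restricting to interior points does not change the infimum in (2). Optimizing over $d$ and letting $\eta\downarrow0$ gives the second term of (3). $\square$

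## B Proof of Theorem 2

### B.1 Proof of parts (i) and (ii)

Let $u=\lceil(1-x)n\rceil$. If $N_2(n)\le xn-1$, then arm 1 receives a $(u+1)$th play. At that moment arm 2 has some count $s$ with $1\le s\le xn-1<u$, so arm 1 is the leader. Consequently

$$
\sqrt s\left(\overline X_1(u)-\overline X_2(s)\right)\ge w\Big(\frac s{s+u}\Big)\sqrt{\log(n/2)},\qquad \frac su\le\frac x{1-x}. \tag{7}
$$

In particular, $w(s/(s+u))\ge w(x)$. We apply Lemma 1 with $Y=\overline X_1(u)$.

For (i), we may assume $\chi>0$. Hoeffding's lemma permits $V=1/(4(1-x))$, because $1+s/u\le1/(1-x)$. With $z=w(x)\sqrt{\log(n/2)}$ we get $D=\chi\log(n/2)$, which proves (i).

For (ii), split the range of $s$.

- For $s\le\sqrt n$, take $z=(w(0)-o(1))\sqrt{\log n}$ and $V=v_2+o(1)$. Here $Y$ contributes at most $s/(4u)=o(1)$ to $V$.
- For $s>\sqrt n$, take $z=w(x)\sqrt{\log(n/2)}$. By (15), we may take $V=\sigma_2^2+\sigma_1^2x/(1-x)+o(1)$.

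Thus $\mathbb P(N_2(n)\le xn-1)\le n^{-E_w(x)+o(1)}$. Applying this to a slightly larger $x$ and using the continuity of $E_w$ proves (ii).

### B.2 Proof of part (iii)

Let arm 1 be inferior and write $m=m_w(n,\Delta)$. Fix $\eta\in(0,1/2)$ small enough that $2w(\eta)^2>1+\eta$. All estimates below are uniform over instances.

If $m\ge(1/2-\eta)n$, part (i) gives $\mathbb EN_1(n)\le(1/2+\eta+o(1))n\le(1+O(\eta)+o(1))\,m$.

Otherwise $\Delta^2m=w(m/n)^2\log n\ge w(1/2-\eta)^2\log n$, so $1\le\Delta^{-2}=o(m)$. Suppose that arm 1 is played at a count $u>(1+\eta)m$, while arm 2 has count $s$.

*Case $s\ge\eta u$.* If arm 1 is the laggard, then

$$
\sqrt u\left(\overline X_2(s)-\overline X_1(u)\right)\le w(m/n)\sqrt{\log n}=\Delta\sqrt m.
$$

If it is the leader, then $\overline X_2(s)-\overline X_1(u)\le0$. Either way, $\overline X_2(s)-\overline X_1(u)\le\Delta/\sqrt{1+\eta}$. By (14) and Hoeffding's lemma, the probability that this holds for some $s\ge\eta u$ is at most $e^{-c_\eta\Delta^2u}$, where $c_\eta>0$. The sum over $u$ is $O(\Delta^{-2})$.

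*Case $s<\eta u$.* Now arm 1 is the leader, so $\sqrt s\,(\overline X_1(u)-\overline X_2(s))\ge w(\eta)\sqrt{\log u}$. Lemma 1 with $V=(1+\eta)/4$ bounds the probability by $O(\log^2u)\,u^{-2w(\eta)^2/(1+\eta)}$. The sum over $u$ is $O(1)$.

Hence $\mathbb EN_1(n)\le(1+\eta+o(1))\,m$. Let $\eta\downarrow0$. $\square$

## C Proof of Proposition 1

**Part (i).** Let $\tau$ be the length of an epoch whose two arms have equal means. Fix a small $x>0$ and let $m=\lfloor xn\rfloor$. With the counts referring to UCB run without stopping,

$$
\mathbb P(\tau>n)\le\mathbb P\Big(\min_iN_i(n)\le xn-1\Big)+\mathbb P\Big(\Big|\sum_{j\le m}(X_{1,j}-X_{2,j})\Big|\ge\theta_m\Big).
$$

Since $2\rho>1$, Theorem 2(i) makes the first term summable in $n$ when $x$ is small enough. The second is at most $2e^{-\theta_m^2/m}=n^{-4+o(1)}$. So $\mathbb E\tau<\infty$.

Epochs are i.i.d., and each lasts forever with probability at least $2\alpha(1-\alpha)\beta$. The expected number of epochs is therefore finite, and the expected number with two distinct types is at most $1/\beta$.

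Whether an epoch is started is independent of its own arms and rewards. Hence epochs with equal types contribute $O(1)$ expected regret in total. By Theorem 2(iii), each epoch with distinct types contributes at most $(\rho+o(1))\Delta^{-1}\log n$.

**Part (ii).** With probability $(1-\alpha)^2$, both arms of the first epoch are Bernoulli$(1/2)$. Condition on this. Fix $d\in(0,1/2)$ and $\eta>0$, and let $s=\lceil(1+\eta)\rho d^{-2}\log n\rceil$. Tilt the first $s$ rewards of arm 2 to mean $1/2-d$. Under the tilted law:

- the stopping inequality fails for all $m\le s$ with probability bounded away from zero, by [10, Proposition 1];
- $B_2(s,n)<1/2$ with probability tending to one, by the law of large numbers;
- $B_1(u,t)\ge1/2$ for all $t\ge s$ and $u\le t$ with probability tending to one, by the law of the iterated logarithm.

On these three events, arm 2 receives at most $s$ plays and the first epoch covers the whole horizon. By Lemma 2, the expected regret is at least

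$$
(1-\alpha)^2\Delta\, n^{1-(1+\eta)\rho J_2(1/2-d)/d^2-o(1)}.
$$

Let $d,\eta\downarrow0$, and note that $J_2(1/2-d)/d^2\to2$. $\square$

## D Proof of Theorem 3

Fix $x$, with $y,\mathcal E,\mathcal B$ as in §4, and let $\mathcal E_+=\{i\in\mathcal E:x_i>0\}$. Define

$$
\Omega_{n,\delta}=\Big\{\max_i|N_i(n)/n-x_i|<\delta\Big\}.
$$

The simplex is compact. By the local criterion [5, Theorem 4.1.11], it suffices to show that the upper and lower limits of $\log\mathbb P(\Omega_{n,\delta})/\log n$ both tend to $-I(x)$ as $\delta\downarrow0$. Throughout, $0<\delta<\frac13\min\{x_i:x_i>0\}$ and $n$ is large.

### D.1 The upper bound

**Two better arms cannot both recover.** Let $M(t)$ be the second largest of the indices $B_i(N_i(t),t)$. From $t$ to $t+1$, only a maximizing arm changes its count. Every other index is multiplied by at most $\sqrt{\log(t+1)/\log t}$, because rewards are non-negative. Hence $M(t)/\sqrt{\log t}$ is non-increasing.

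Fix $\zeta>0$. Outside an event of exponentially small probability, all empirical means based on at least $\delta n$ rewards are within $\zeta$ of their expectations. On $\Omega_{n,\delta}$, the last play of an arm in $\mathcal E_+$ occurs after time $\delta n$, and every index is then at most $y+\zeta+o(1)$. Therefore $M(n)\le y+\zeta+o(1)$.

If two arms in $\mathcal B$ have $x_i>0$, then also $M(n)\ge\min_{i\in\mathcal B}\mu_i-\zeta$. For small $\zeta$ this is a contradiction. This proves the upper bound for such $x$.

**A common level.** Now let $I(x)$ be given by (4). On $\Omega_{n,\delta}$, record the index of each arm in $\mathcal E_+$ when it is chosen for the last time. Write the smallest of these values as $y+Lb_n$. It is recorded after time $\delta n$, and at that moment no index exceeds it. Define

$$
U_i(\lambda)=\{\exists s:\ |s/n-x_i|\le2\delta,\ \ B_i(s,n)\ge y+\lambda b_n\},
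$$

$$
D_i(\lambda)=\{\exists s\le(x_i+\delta)n:\ \ B_i(s,\delta n)\le y+\lambda b_n\}.
$$

Then $U_i(L)$ holds for every $i\in\mathcal E_+$, and $D_i(L)$ holds for every $i$. For deterministic $\lambda$, these events depend only on the rewards of arm $i$. We bound their probabilities for fixed $\lambda\ge0$.

(a) Let $i\in\mathcal E_+$ and $u=\lambda\sqrt{x_i-2\delta}>1$. On $U_i(\lambda)$, some $s$ of order $n$ satisfies $\sqrt s\,(\overline X_i(s)-y)\ge(u-1)\sqrt{\rho\log n}$. Lemma 1, applied to the negated rewards, and (15) give $\mathbb P(U_i(\lambda))\le n^{-\psi_i(u)+o(1)}$.

(b) Let $i\in\mathcal E$ and $u=\lambda\sqrt{x_i+\delta}<1$. On $D_i(\lambda)$, some $s\le(x_i+\delta)n$ satisfies

$$
\sqrt s\,(y-\overline X_i(s))\ge\left(1-\lambda\sqrt{s/n}-o(1)\right)\sqrt{\rho\log n}.
$$

For $s\le\sqrt n$, Lemma 1 with $V=v_i$ gives the exponent $\rho/(2v_i)$. For $s>\sqrt n$, Lemma 1 and (15) give the exponent $\rho(1-u)^2/(2\sigma_i^2)$. So $\mathbb P(D_i(\lambda))\le n^{-\psi_i(u)+o(1)}$.

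(c) Let $i\in\mathcal B$ and fix $y'\in(y,\mu_i)$. Put $z_s=y'-\sqrt{\rho\log(\delta n)/s}$. Chernoff's bound gives $\mathbb P(D_i(\lambda))\le\sum_se^{-sJ_i(z_s)}$. Moreover,

$$
sJ_i(z_s)\ge\max\left\{\kappa_i(y')\log(\delta n),\ 2s(\mu_i-y')^2\right\}.
$$

Use the first bound for $s\le\log^2n$ and the second otherwise. This gives the exponent $\kappa_i(y')$. The function

$$
\sqrt{\rho/\kappa_i(y')}=\sup_{z<\mu_i}\frac{(y'-z)_+}{\sqrt{J_i(z)}}
$$

is finite and convex in $y'<\mu_i$, hence continuous. Letting $y'\downarrow y$ gives $\mathbb P(D_i(\lambda))\le n^{-\kappa_i(y)+o(1)}$.

**Combining the arms.** Fix a large $\Lambda$. By (a), the event $\Omega_{n,\delta}\cap\{L>\Lambda\}$ has an exponent that tends to infinity with $\Lambda$, uniformly in $\delta$.

Cover $(-\infty,\Lambda]$ by $(-\infty,\delta]$, which we label $\lambda=0$, and finitely many intervals $[\lambda,\lambda+\delta]$ with $0<\lambda\le\Lambda$. If $L$ lies in the interval labeled $\lambda$, then every $D_i(\lambda+\delta)$ holds. If $\lambda>0$, so does every $U_i(\lambda)$ with $i\in\mathcal E_+$. By (a) and (b), arm $i\in\mathcal E$ contributes an exponent of at least

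$$
\min\left\{\psi_i(u):\ \lambda\sqrt{(x_i-2\delta)_+}\le u\le(\lambda+\delta)\sqrt{x_i+\delta}\right\}.
$$

This minimum is zero when the range contains $1$. As $\delta\downarrow0$, it converges to $\psi_i(\lambda\sqrt{x_i})$ uniformly in $\lambda\le\Lambda$. By independence, these exponents and those in (c) add. Letting $\delta\downarrow0$ and then $\Lambda\to\infty$ proves the upper bound.

### D.2 The lower bound

Assume $I(x)<\infty$, and let $i_0$ maximize $x_i$ over $\mathcal E$. Every $\psi_i$ is non-increasing on $[0,1]$, so (4) has a minimizer $\lambda\ge x_{i_0}^{-1/2}$. Fix such a $\lambda$, and put $\eta=\delta/10$ and $m_i=\lceil(x_i+\delta)n\rceil$. We impose one event on each reward sequence.

**Regular arms.** Let $\mathcal R$ consist of those $i\in\mathcal E_+$ for which $\psi_i(\lambda\sqrt{x_i})$ equals the untruncated quadratic. It contains $i_0$. For $i\in\mathcal R$, set $c_i=\lambda-x_i^{-1/2}$. With $g$ as in Lemma 3, require

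$$
s\,\big|\overline X_i(s)-y-c_ib_n\big|\le g(s)\quad\text{for all }s\le m_i.
$$

Tilt the first $m_i$ rewards to mean $y+c_ib_n$. Lemmas 2 and 3 show that this event has exponent at most

$$
\frac{(x_i+\delta)\rho c_i^2}{2\sigma_i^2}=\psi_i(\lambda\sqrt{x_i})+O(\delta).
$$

On this event, uniformly for $\delta n\le t\le n$ and $s\le\min(m_i,t)$,

$$
B_i(s,t)=y+b_n\left(c_i+(1+o(1))\sqrt{n/s}\right). \tag{8}
$$

Since $c_{i_0}\ge0$, there is also a constant $t_0=t_0(\rho)$ such that

$$
B_{i_0}(s,t)\ge y\quad\text{for all }t\ge t_0\text{ and }s\le\min(m_{i_0},t). \tag{9}
$$

**Trapped arms.** Each remaining arm of $\mathcal E\cup\mathcal B$ contributes $\kappa_i(y)$ to (4). List those with positive share as $h_1,\dots,h_k$. Put the members of $\mathcal E$ first, in decreasing order of share, and the member of $\mathcal B$, if any, last. Define

$$
\mathcal A_j=\mathcal R\cup\{h_1,\dots,h_j\},\qquad q_j=\sum_{i\in\mathcal A_j}x_i,
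$$

so that $q_k=1$. Impose the event of Lemma 4 on $h_j$, with release parameter $r=q_{j-1}$. Impose it with $r=2$ on the trapped arms of zero share.

**Worse arms.** On each arm with $\mu_i<y$, impose the event of Lemma 3. Its index is then below $y$ at all counts $s\ge\sqrt n$ and all times $t\le n$.

These events are independent, and their intersection has probability at least $n^{-I(x)-O(\delta)}$. We claim that on this intersection $N_i(n)\le m_i$ for every $i$. Since the counts sum to $n$, the claim implies $\Omega_{n,(K+1)\delta}$ and completes the proof.

**Proof of the claim.** Suppose otherwise. Let $t+1\le n$ be the first time that some arm $i$ is played with $N_i(t)=m_i$. Then $t\ge\delta n$.

By (9), no arm with index below $y$ is chosen between times $t_0+1$ and $t+1$. So through time $t+1$, each worse arm has at most $\sqrt n+1$ plays. By Lemma 4(a), each trapped arm has $O(\log n)$ plays through time $\min(t+1,(r-\eta)n)$. Therefore either $i\in\mathcal R$, in which case we set $j=0$, or $i=h_j$ for some $j\ge1$. We show that

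$$
\sum_{h\in\mathcal A_l}N_h(t)\ge(q_l+\delta/2)\,n \tag{10}
$$

holds for $l=j,\dots,k$. For $l=k$ this contradicts $t<n$.

*The case $l=j=0$.* By (8), the index of arm $i$ is $y+b_n(\lambda'+o(1))$, where $\lambda'=c_i+(x_i+\delta)^{-1/2}<\lambda$. A regular arm $h$ with fewer than $x_hn$ plays would have index at least $y+b_n(\lambda-o(1))$. Since arm $i$ is chosen, there is no such arm. This gives (10).

*The case $l=j\ge1$.* Arm $h_j$ has left its trap, so $t\ge t'=\lfloor(q_{j-1}-\eta)n\rfloor$. At time $t'$, the arms outside $\mathcal A_{j-1}$ have $o(n)$ plays in total. Thus $\mathcal A_{j-1}$ has at least $(q_{j-1}-2\eta)n$ plays, and adding $m_{h_j}$ gives (10). If $j<k$, then $h_j\in\mathcal E$. By Lemma 4(c), its index is then $y+b_n(\lambda'+o(1))$, where $\lambda'=(x_{h_j}+\delta)^{-1/2}$.

*The induction step.* In both cases $\lambda'<x_h^{-1/2}$ for every later arm $h\in\mathcal E$ in the list. For $j=0$, this holds because trapped arms in $\mathcal E$ satisfy $\lambda\sqrt{x_h}<1$. For $j\ge1$, it follows from the ordering of the list.

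Suppose that (10) holds for some $l$ with $j\le l<k$, and let $h=h_{l+1}$. Then $t\ge(q_l+\eta)n$, so parts (b) and (c) of Lemma 4 apply to $h$. If $h\in\mathcal B$, its index exceeds that of arm $i$ whatever its count, which is impossible. If $h\in\mathcal E$, the same contradiction arises unless $N_h(t)\ge x_hn$. This gives (10) for $l+1$. $\square$

## E Ancillary results

The first three lemmas are versions of standard tools. The first uses peeling, as in [7].

**Lemma 1 (Maximal inequality).** *Let $\overline X(s)$ be the running averages of a bounded i.i.d. sequence, and let $Y$ be bounded and independent of it. Let $\mathcal S\subseteq\{1,\dots,m\}$, $z,V>0$ and $D=z^2/(2V)$. Suppose that*

$$
\log\mathbb Ee^{\theta\sqrt s\,(Y-\overline X(s))}\le V\theta^2/2\quad\text{for all }s\in\mathcal S\text{ and }0\le\theta\le z/V.
$$

*Then*

$$
\mathbb P\left(\exists s\in\mathcal S:\ \sqrt s\,(Y-\overline X(s))\ge z\right)\le(1+D\log m)\,e^{1-D}. \tag{11}
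$$

**Lemma 2 (Change of measure).** *Suppose that Assumption 1 holds. Obtain $\mathbb Q_n$ from $\mathbb P$ by exponentially tilting the first $m_{i,n}$ rewards of each arm $i$ to mean $z_{i,n}$. Assume that $z_{i,n}$ converges to an interior point of the convex hull of that arm's support, and that*

$$
\sum_im_{i,n}J_i(z_{i,n})=(c+o(1))\log n. \tag{12}
$$

*If $\liminf\mathbb Q_n(A_n)>0$, then $\mathbb P(A_n)\ge n^{-c-o(1)}$. Also, $J_i(z)\sim(z-\mu_i)^2/(2\sigma_i^2)$ as $z\to\mu_i$.*

**Lemma 3 (Typical paths).** *Let $g(s)=2\sqrt s\,(\log2s)^{1/4}$. An i.i.d. sequence in $[0,1]$ with mean $\mu$ satisfies*

$$
s\,|\overline X(s)-\mu|\le g(s)\quad\text{for all }s\ge1 \tag{13}
$$

*with probability at least $1/2$.*

**Lemma 4 (A trap with a prescribed release time).** *Let $\sigma_i^2>0$, $y\le\mu_i$, $\kappa_i(y)<\infty$ and $0<\eta<\min(r,1)$. For large $n$, there is an event of probability at least $n^{-\kappa_i(y)-\eta}$, depending only on the rewards of arm $i$, on which:*

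*(a) there is a count $s_*$ of order $\log n$ with $B_i(s_*,t)<y$ for all $t\le(r-\eta)n$;*

*(b) $B_i(s,t)\ge y+n^{-1/3}$ for all $s\le\sqrt n$ and $t\ge(r+\eta)n$;*

*(c) $B_i(s,t)=\mu_i+(1+o(1))\,b_n\sqrt{n/s}$, uniformly for $\sqrt n\le s\le n$ and $\eta n\le t\le n$.*

### E.1 Proof of Lemmas 1–3

**Lemma 1.** Conditionally on $Y$, the sequence $Y-\overline X(s)$ is a reverse martingale. For $\theta\ge0$, Doob's inequality gives

$$
\mathbb P\left(\exists s\ge s_0:\ Y-\overline X(s)\ge a\right)\le e^{-\theta a}\,\mathbb Ee^{\theta(Y-\overline X(s_0))}. \tag{14}
$$

The intervals $[e^{k/D},e^{(k+1)/D})$ split $\mathcal S$ into at most $1+D\log m$ blocks. Consider a block with least element $s_0$. The event in (11), restricted to this block, implies $\sqrt{s_0}\,(Y-\overline X(s))\ge ze^{-1/(2D)}$ for some $s\ge s_0$. By (14) and the hypothesis, this has probability at most $\exp(-De^{-1/D})\le e^{1-D}$. Sum over the blocks. $\square$

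When applying Lemma 1 at large counts, we use the Taylor expansion

$$
\log\mathbb Ee^{\pm\theta\sqrt s\,(\overline X_i(s)-\mu_i)}=(1+o(1))\,\sigma_i^2\theta^2/2, \tag{15}
$$

which is uniform for $s\ge\sqrt n$ and $\theta=O(\sqrt{\log n})$.

**Lemma 2.** Let $\phi$ be the cumulant generating function of an arm. The tilt with parameter $\theta$ has mean $\phi'(\theta)$ and relative entropy

$$
J(\phi'(\theta))=\int_0^\theta u\,\phi''(u)\,du.
$$

This gives the stated asymptotics of $J$. It also shows that $\theta^2=O(J(\phi'(\theta)))$ for bounded $\theta$.

Under $\mathbb Q_n$, the variable $\mathcal L_n=\log(d\mathbb Q_n/d\mathbb P)$ therefore has mean (12) and variance $O(\log n)$. For any $\zeta>0$,

$$
\mathbb P(A_n)\ge n^{-c-\zeta}\left(\mathbb Q_n(A_n)-\mathbb Q_n(\mathcal L_n>(c+\zeta)\log n)\right).
$$

The last probability tends to zero by Chebyshev's inequality. $\square$

**Lemma 3.** By Hoeffding's maximal inequality, (13) fails for some $s\in[2^{k-1},2^k)$ with probability at most $2e^{-4\sqrt{k\log2}}$. Comparing with an integral, the sum over $k\ge1$ is at most $1/(4\log2)<1/2$. $\square$

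### E.2 Proof of Lemma 4

We drop the subscript $i$. Put

$$
S(s)=\sum_{j\le s}(X_j-y),\qquad Z(s)=\frac{\min(S(s),0)^2}s,\qquad \ell=\rho\log(rn).
$$

Fix $\gamma>0$ with $2\gamma<\rho\log(1+\eta/r)$. We construct an event on which, for some $s_*=O(\log n)$ and all $s\le n$,

$$
Z(s_*)\ge\ell-\gamma,\qquad Z(s)\le\ell+\gamma,\qquad |S(s)-(\mu-y)s|\le O(\log n)+g(s). \tag{16}
$$

These properties imply the lemma, because

$$
B(s,t)-y=\frac{S(s)/\sqrt s+\sqrt{\rho\log t}}{\sqrt s}.
$$

For $t\le(r-\eta)n$ we have $\rho\log t\le\ell-2\gamma$. Together with $s_*\ge Z(s_*)$, this gives (a). For $t\ge(r+\eta)n$, the numerator is at least $\sqrt{\ell+2\gamma}-\sqrt{\ell+\gamma}$, which has order $(\log n)^{-1/2}$. This gives (b). The third property in (16) gives (c).

Let $-a_-$ and $a_+$ be the endpoints of the support of $X_1-y$. We have $a_->0$ because $\kappa(y)<\infty$. We have $a_+>0$ because $\mu\ge y$ and $\sigma^2>0$. Choose $d\in(0,a_-)$ such that

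$$
\frac{\rho J(y-d)}{d^2}<\kappa(y)+\frac\eta2\qquad\text{and}\qquad\frac{2a_--d}{2a_++d}\ \text{ is irrational}.
$$

This is possible: the first condition holds on a non-empty open set, and the ratio is strictly monotone in $d$.

**Step 1: Descent.** Let $T$ be the first $s$ with $Z(s)\ge\ell-2$. Since $|S(s)|\le s$, one step increases $Z$ by at most $(2|S(s)|+1)/(s+1)<2$. So $Z(T)\in[\ell-2,\ell]$.

Under the tilt with mean $y-d$, the strong law gives $T<\infty$ and $S(T)/T\to-d$ as $n\to\infty$. Choose $\zeta_n\to0$ slowly enough that

$$
A_n=\{T<\infty,\ |S(T)/T+d|\le\zeta_n\}
$$

has tilted probability tending to one. On $A_n$ we have $T\le\ell/(d-\zeta_n)^2$, so only that many rewards need to be tilted. Lemma 2 gives

$$
\mathbb P(A_n)\ge n^{-\rho J(y-d)/d^2-o(1)}.
$$

By the strong Markov property, the rewards after $T$ are i.i.d. with the original law under $\mathbb P$. The two remaining steps will have conditional probability bounded away from zero.

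**Step 2: Tuning the depth.** On $A_n$, during any bounded number of further steps, an increment $\xi$ of $S$ changes $Z$ by $-2d\xi-d^2+o(1)$. An increment near $-a_-$ raises $Z$ by nearly $\Gamma_1=d(2a_--d)$. An increment near $a_+$ lowers $Z$ by nearly $\Gamma_2=d(2a_++d)$.

Since $\Gamma_1/\Gamma_2$ is irrational, the numbers $p\Gamma_1-q\Gamma_2$ with integers $p,q\ge0$ are dense in $\mathbb R$. A fixed finite set of pairs $(p,q)$ therefore approximates every point of $[0,2]$ to within $\gamma/2$.

Choose a pair from this set that approximates $\ell-Z(T)$. Require $q$ increments in a small fixed neighborhood of $a_+$, followed by $p$ increments in a small fixed neighborhood of $-a_-$. Then $Z$ first falls and then rises. At $s_*=T+q+p$ it lies within $\gamma$ of $\ell$, and it has not exceeded $\ell+\gamma$.

**Step 3: Recovery.** Since $s_*=O(\log n)$, there are constants $c,C_0>0$ such that, for large $n$ and $1\le j\le n$,

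$$
\sqrt\ell\left(\sqrt{s_*+j}-\sqrt{s_*}\right)\ge c\min\left(j,\sqrt{j\log n}\right)\ge g(j)-C_0.
$$

Require the next $j_0=\lceil2C_0/a_+\rceil$ increments to be at least $a_+/2$. During these steps $Z$ does not increase. Require the rewards after them to satisfy (13). Then for $s=s_*+j_0+j\le n$, using $\mu\ge y$,

$$
-S(s)\le\sqrt{(\ell+\gamma)s_*}-C_0+g(j)\le\sqrt{(\ell+\gamma)s}.
$$

This proves the second property in (16). The third follows from (13) and $s_*+j_0=O(\log n)$. The resulting event has probability at least a positive constant times $\mathbb P(A_n)$, which exceeds $n^{-\kappa(y)-\eta}$ for large $n$. $\square$
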